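\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\eprf}{\hfill$\blacksquare$\medskip}

\title{A sharp bound on the number of circuits of a matroid in terms of its random subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a finite matroid, let $T$ contain each of its elements independently with probability $0<\lambda<1$, and let $\delta$ be the probability that $T$ is dependent. We bound the number of circuits of each size in $M$ in terms of $\lambda$ and $\delta$ only, and show that the extremal matroids are the uniform ones, up to coloops. If $\delta\le 1/2$, a random set of density $\lambda/e$ contains at most $\delta$ circuits in expectation. Hence the union bound over circuits locates the threshold for dependence within a factor of $e$, and this constant is optimal. For matroids representable over a given finite field, we find the optimal exponential growth rate of the number of circuits when the expected nullity of $T$ is small.

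As an application, a linear code over any field which fails on random erasures of rate $\lambda$ with probability $\delta\le1/2$ corrects, with probability at least $1-\delta$, errors with adversarial values at random locations of density $\lambda^2/(4e^2)$.
\end{abstract}

\section{Introduction}

This paper asks how many small linear dependencies a system of vectors can have, if its random subsets are independent or nearly so.

Let $M$ be a matroid on $[n]$ with rank function $r$ (see \cite{Oxley} for terminology). The \emph{nullity} of a set $S$ is $\nu(S)=|S|-r(S)$. A \emph{circuit} is a minimal dependent set, and a set is \emph{cyclic} if it is a union of circuits. We write $a_k$ for the number of circuits of size $k$. Throughout, $0<\lambda<1$, and $T\sim\lambda$ means that $T$ contains each element independently with probability $\lambda$. Set
\[
\delta=\delta_M(\lambda)=\Pr_{T\sim\lambda}\{\nu(T)>0\},
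\qquad
\mu=\mu_M(\lambda)=\E_{T\sim\lambda}\nu(T).
\]
If $M$ is given by the columns of a matrix whose kernel is a linear code $D$, then $\delta$ is the probability that $D$ cannot be uniquely decoded from erasures of rate $\lambda$. The circuits are the supports of the minimal codewords of $D$, and the cyclic sets are the supports of its subcodes.

Samorodnitsky \cite{Sam1} deduced from an inequality for norms of noisy functions that $\mu$ controls the weight distribution of a binary code: $\sum_{c\in D}t^{|c|}\le2^{\mu}$ for $t=\lambda^{2\ln2}$, where $|c|$ is the Hamming weight. He then improved the parameter to $t=2^\lambda-1$ \cite{Sam2}. The extension of the norm inequality to other alphabets, due to Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO}, gives for a code over $\F_Q$ that
\begin{equation}
\label{known}
\sum_{c\in D}\left(\frac{Q^\lambda-1}{Q-1}\right)^{|c|}~\le~Q^{\mu}.
\end{equation}
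These bounds are used to pass from erasures to errors \cite{HSS,AHO,KH}.

For codewords, (\ref{known}) cannot be improved, since it is an equality for $D=\F_Q^n$. However, its parameter tends to zero as the field grows, and it says nothing about real vectors or about non-representable matroids. On the other hand, $\delta$ and $\mu$ are defined for every matroid. So one may ask whether they control the number of \emph{supports}, with no reference to a field.

Our main result says that they do, and identifies the worst case exactly. Let $B_N$ denote a binomial random variable with parameters $N$ and $\lambda$. The uniform matroid $U_{k-1,N}$, which is the matroid of an MDS code of length $N$ and distance $k$, has $\binom Nk$ circuits, and for it $\delta=\Pr\{B_N\ge k\}$.

\begin{theorem}
\label{thm:main}
Let $M$ be a finite matroid. For $k\ge1$, let $N_k$ be the least integer $N\ge k$ such that $\Pr\{B_N\ge k\}\ge\delta_M(\lambda)$. Then
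\begin{equation}
\label{main}
\sum_{k\ge1}\frac{a_k}{\binom{N_k}{k}}~\le~1.
\end{equation}
Equality holds if and only if $M$ has a circuit and becomes uniform when its coloops are deleted.
\end{theorem}

Neither $n$ nor the rank of $M$ appears in (\ref{main}). Nothing of this kind holds for general set systems: arbitrarily many $k$-sets, $k\ge2$, may share an element, and then $T$ contains one of them with probability at most $\lambda$.

For $\delta=1/2$ and large $k$, the number $N_k$ is close to $k/\lambda$, and $\binom{N_k}{k}$ grows like $\theta(\lambda)^{-k}$, where
\[
\theta(\lambda)~=~\lambda(1-\lambda)^{(1-\lambda)/\lambda}~=~2^{-h(\lambda)/\lambda}~>~\frac{\lambda}{e}
\]
and $h$ is the binary entropy function. The next theorem shows that the same rate governs all cyclic sets. It is a converse to the union bound $\delta\le\sum_k a_k\lambda^k$.

\begin{theorem}
\label{thm:cyclic}
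Let $M$ be a finite matroid with $\delta_M(\lambda)\le1/2$. Then
\[
\sum_{S\ne\emptyset~\mathrm{cyclic}}\theta(\lambda)^{|S|}~\le~\delta_M(\lambda).
\]
\end{theorem}

Our third theorem needs no assumption on $\delta$, and it connects this rate with the one in (\ref{known}). For a prime power $Q$, let
\[
\theta_Q(\lambda)~=~
\begin{cases}
\dfrac{Q^\lambda-1}{Q-1} & \text{if } (1-\lambda)Q^\lambda\le1,\\[3mm]
\dfrac{Q}{Q-1}\cdot\theta(\lambda) & \text{otherwise},
\end{cases}
\]
and let $\theta_\infty=\theta$.

\begin{theorem}
\label{thm:field}
Let $M$ be a finite matroid representable over $\F_Q$, or let $Q=\infty$ and let $M$ be any finite matroid. Let $\kappa=\min\{Q,(1-\lambda)^{-1/\lambda}\}$. Then
\[
\sum_{k\ge1}a_k\,\theta_Q(\lambda)^k~\le~\kappa^{\mu_M(\lambda)}.
\]
\end{theorem}

In the first case of the definition of $\theta_Q$, which includes $Q=2$, this follows from (\ref{known}). In the second case it is exponentially stronger than the bound on circuits which (\ref{known}) gives. That case occurs for every $Q\ge3$ when $\lambda$ is small, and for every $\lambda$ when $Q$ is large (see Section~\ref{sec:compare}). In both cases $\theta_Q$ is optimal, and so is the constant $1/2$ in Theorem~\ref{thm:cyclic}.

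\begin{proposition}
\label{pro:sharp}
Fix $0<\lambda<1$.
\begin{enumerate}
\item Let $Q$ be a prime power or $\infty$, and let $w=\min\{\lambda,1-Q^{-\lambda}\}$. There are matroids on $n$ elements, of rank $\lambda n+o(n)$ and representable over $\F_Q$ if $Q<\infty$, such that $\delta\le\mu=o(1)$ and $a_k\ge2^{-o(n)}\theta_Q(\lambda)^{-k}$ for some $k=wn+o(n)$.
\item For any $\delta_0>1/2$, the sum $\sum_k a_k\theta(\lambda)^k$ is unbounded over matroids with $\delta\le\delta_0$.
\end{enumerate}
\end{proposition}

\begin{remark}
We attach disjoint events to the circuits, and bound the probability of each event from below. This way of counting is familiar from Lubell's proof of the LYM inequality \cite{Lubell} and from the enumeration of small cuts \cite{KS}. The work closest in spirit is the converse to the Peierls argument by Easo, Severo and Tassion \cite{EST}, who bound the number of minimal cutsets in an infinite graph on which percolation occurs uniformly. For matroids, there are counting bounds in terms of strength, which involve powers of $n$ \cite{Quanrud}.

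In the proof of Theorem~\ref{thm:main} the event is that a given circuit is the first to be completed in a random ordering. The probability of this event is studied by Baker, Dobbelaere, Fullmer and Gajdo\v{s} \cite{Bingo}, who bound it in terms of the size and the rank of $M$. The step which, to our knowledge, is new is to bound it in terms of $\delta$, by means of Theorem~\ref{thm:contract} below.
\end{remark}

\subsection{Applications}

\subsubsection{The threshold for dependence}

Let $M$ have at least one circuit. Define $\lambda_c$ by $\delta_M(\lambda_c)=1/2$, and its first moment estimate $\lambda_1$ by $\sum_k a_k\lambda_1^k=1/2$.

\begin{corollary}
\label{cor:threshold}
For any finite matroid with a circuit, $\lambda_1\le\lambda_c\le e\lambda_1$. The constant $e$ cannot be decreased.
\end{corollary}

The expectation threshold of Kahn and Kalai \cite{KK} lies between $\lambda_1$ and $\lambda_c$. For a general increasing family it determines the threshold up to a logarithmic factor \cite{PP}, and it involves an optimization over all covers of the family. For the dependent sets of a matroid, then, there is no logarithm, and the cover by minimal sets suffices.

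\subsubsection{Errors with adversarial values}

Let $D$ be a linear code over a field, finite or not. Call $E\subseteq[n]$ \emph{correctable} if for every $c\in D$ and every vector $v$ supported inside $E$, the word $c$ is the unique codeword closest to $c+v$ in the Hamming metric. Thus the error values may be chosen after the locations are known.

\begin{corollary}
\label{cor:errors}
Let $D$ be a linear code over any field, which fails on erasures of rate $\lambda$ with probability $\delta\le1/2$. If $0<p\le1/2$ and $2\sqrt{p(1-p)}\le\theta(\lambda)$, in particular if $0<p\le\lambda^2/(4e^2)$, then
\[
\Pr_{E\sim p}\{E\text{ is not correctable}\}~\le~\delta.
\]
\end{corollary}

The range of $p$ obtained in the same way from (\ref{known}) shrinks to zero as $Q$ grows. Long repetition codes show that $\theta(\lambda)$ cannot be replaced here by any number greater than $\lambda$. For binary codes on symmetric channels, Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} prove the sharp comparison of block error probabilities, at $2\sqrt{p(1-p)}=\lambda$. We do not know whether this value can be reached over all fields with adversarial error values.

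\subsubsection{Codes achieving erasure capacity}

Say that a family of linear codes of length $n\to\infty$ and of rate tending to $0<R<1$ achieves erasure capacity if $\delta(\lambda)\to0$ for each fixed $\lambda<1-R$.

\begin{corollary}
\label{cor:capacity}
For such a family, the following bounds hold uniformly in $k$.
\begin{itemize}
\item The number of $k$-sets which are supports of subcodes is at most $2^{o(n)}\cdot2^{k\,h(R)/(1-R)}$. Here the field may depend on $n$.
\item If the field is a fixed $\F_Q$, the number of minimal codewords of weight $k$ is at most $2^{o(n)}\cdot\theta_Q(1-R)^{-k}$.
\end{itemize}
\end{corollary}

The first bound is of interest over $\F_2$ as well, since it allows subcodes of any dimension. For example, binary Reed--Muller codes of constant rate achieve erasure capacity \cite{KKMPSU}. For these codes it bounds the number of common zero sets, missing exactly $k$ points, of systems of polynomials of the given degree.

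\subsubsection{Ranks of random subsets, and flats}

Upper bounds on the tail of the nullity of a random set are given in \cite{Sam1}. The proof of Theorem~\ref{thm:main} provides a lower bound which uses only the number of witnesses, and needs no information on how they overlap.

\begin{corollary}
\label{cor:tail}
Let $N\ge k\ge j\ge1$. If $M$ has at least $\binom Nk$ cyclic sets of size $k$ and nullity $j$, then
\[
\Pr_{T\sim\lambda}\{\nu(T)\ge j\}~\ge~\Pr\{B_N\ge k\}.
\]
\end{corollary}

Take $j=1$, $\lambda=1/2$ and $n\ge N$. Among the $n$-element matroids with at least $\binom Nk$ circuits of size $k$, the number of independent sets is maximized by $U_{k-1,N}$ with $n-N$ coloops added.

Finally, we record the dual form of Theorem~\ref{thm:cyclic}.

\begin{corollary}
\label{cor:flats}
Delete each element of an $n$-element matroid independently with probability $\lambda$. If the rank drops with probability $\delta^*\le1/2$, then
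\[
\sum_{F\ne[n]~\mathrm{flat}}\theta(\lambda)^{n-|F|}~\le~\delta^*.
\]
\end{corollary}

For a connected graph, $\delta^*$ is the probability of disconnection. The sum is then over the partitions of the vertices into two or more connected parts, and $n-|F|$ is the number of edges between the parts.

Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main}. The other statements are proved in Section~\ref{sec:rest}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Write $I_M(u)=1-\delta_M(u)$ for the probability that $T\sim u$ is independent. It is positive for $u<1$. The nullity function of the contraction $M/S$ is $\nu_{M/S}(A)=\nu(A\cup S)-\nu(S)$, for $A$ disjoint from $S$.

Several proofs below are by induction on $n$, the case $n=0$ being trivial. They all use the following description of $\nu(T)$ for $T\sim u$. Fix an element $i$.
\begin{itemize}
\item If $i$ is a loop, $\nu(T)$ is the nullity of a random subset of $M\setminus i$, plus an independent Bernoulli variable of mean $u$.
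\item Otherwise, $\nu(T)$ is distributed as the nullity of a random subset of $M\setminus i$ with probability $1-u$, and of $M/i$ with probability $u$.
\end{itemize}

We need to know how much a contraction can decrease the probability of independence. Any $0<v\le1$ can be written uniquely as
\begin{equation}
\label{mb}
v=(1-\lambda)^m(1-b),\qquad m\in\{0,1,2,\dots\},\quad0\le b<\lambda.
\end{equation}
Let $L(v)$ be the sum of $B_m$ and an independent Bernoulli variable of mean $b$, so that $\Pr\{L(v)=0\}=v$.

\begin{theorem}
\label{thm:contract}
Let $S\subseteq[n]$ and let $v=I_{M/S}(\lambda)$. Then, with $L(v)$ and $B_{|S|}$ independent,
\[
I_M(\lambda)~\le~\Pr\left\{L(v)+B_{|S|}\le r(S)\right\}.
\]
\end{theorem}

We postpone the proof, and first derive Theorem~\ref{thm:main}. We will also use a classical property of monotone events (see \cite[Theorem 2.38]{Grimmett}), whose short proof we include.

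\begin{lemma}
\label{lem:monotone}
If $m\ge0$ and $I_M(\lambda)\ge(1-\lambda)^m$, then $I_M(u)\ge(1-u)^m$ for all $0<u\le\lambda$.
\end{lemma}

\prf
Let $s=1-u$ and write $1-\lambda=s^\gamma$, with $\gamma\ge1$. It suffices to show that $I_M(\lambda)\le I_M(u)^\gamma$, which we do by induction. Let $\alpha=I_{M\setminus i}(u)$. Let $\beta=I_{M/i}(u)$ if $i$ is not a loop, and $\beta=0$ if it is. Then $\alpha\ge\beta$, and
\[
I_M(\lambda)~\le~s^\gamma\alpha^\gamma+(1-s^\gamma)\beta^\gamma~\le~\big(s\alpha+(1-s)\beta\big)^\gamma~=~I_M(u)^\gamma.
\]
For the second inequality, note that the intervals $[s\beta,s\alpha]$ and $[\beta,\beta+s(\alpha-\beta)]$ have the same length, and the convex function $t^\gamma$ increases at least as much on the second one.
\eprf

\begin{corollary}
\label{cor:contract}
Let $C$ be a circuit of size $k$, and let $N\ge k$ satisfy $\Pr\{B_N\ge k\}\ge\delta$. Then $I_{M/C}(u)\ge(1-u)^{N-k}$ for all $0<u\le\lambda$.
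\end{corollary}

\prf
By Lemma~\ref{lem:monotone} we may take $u=\lambda$. Suppose that $v=I_{M/C}(\lambda)<(1-\lambda)^{N-k}$. Then in (\ref{mb}) either $m>N-k$, or $m=N-k$ and $b>0$. So $L(v)+B_k$ is distributed as $B_N+Y$, where $Y$ is an independent nonnegative integer variable which is not identically zero. Since $r(C)=k-1$ and $\Pr\{B_N=k-1\}>0$, Theorem~\ref{thm:contract} gives
\[
1-\delta~\le~\Pr\{B_N+Y\le k-1\}~<~\Pr\{B_N\le k-1\}~\le~1-\delta,
\]
a contradiction.
\eprf

We turn to (\ref{main}). We may assume $\delta>0$, since otherwise there are no circuits. Give the elements independent arrival times, uniform in $[0,1]$, and let $T_u\sim u$ be the set of elements which have arrived by time $u$. The first dependent set in this process has nullity one, so it contains exactly one circuit. Let $\pi(C)$ be the probability that this circuit is $C$ and that it is completed by time $\lambda$. Then
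\begin{equation}
\label{total}
\sum_C\pi(C)~=~\delta.
\end{equation}

The completion time of a circuit $C$ of size $k$ has density $ku^{k-1}$. Given that it equals $u$, the circuit $C$ is the first one if and only if $\nu(T_u)=1$, that is, if and only if $T_u\setminus C$ is independent in $M/C$. Hence
\begin{equation}
\label{first}
\pi(C)~=~\int_0^\lambda ku^{k-1}I_{M/C}(u)\,du.
\end{equation}
Contracting a circuit in $U_{k-1,N}$ leaves $N-k$ loops. So, for that matroid, (\ref{total}) and (\ref{first}) say that
\[
\binom Nk\int_0^\lambda ku^{k-1}(1-u)^{N-k}\,du~=~\Pr\{B_N\ge k\}.
\]
Returning to $M$, Corollary~\ref{cor:contract} now shows that
\begin{equation}
\label{each}
\pi(C)~\ge~\frac{\Pr\{B_N\ge k\}}{\binom Nk}
\qquad\text{whenever } N\ge k=|C| \text{ and } \Pr\{B_N\ge k\}\ge\delta.
\end{equation}
In particular $\pi(C)\ge\delta/\binom{N_k}{k}$. Substituting in (\ref{total}) and dividing by $\delta$ gives (\ref{main}).

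Consider the case of equality. For $U_{k-1,N}$ with $N\ge k$, with or without added coloops, we have $N_k=N$, and equality holds. Conversely, suppose that equality holds. Take a circuit $C$, and let $k=|C|$ and $N=N_k$. Then $\delta=\Pr\{B_N\ge k\}$, and $I_{M/C}(u)=(1-u)^{N-k}$ for $0<u\le\lambda$.

Let $F$ be the closure of $C$. The loops of $M/C$ are the elements of $F\setminus C$, so
\[
I_{M/C}(u)=(1-u)^{|F|-k}\,I_{M/F}(u),\qquad I_{M/F}(u)=1-O(u^2).
\]
Comparing the linear terms gives $|F|=N$, and then $I_{M/F}\equiv1$. Thus $M/F$ has no circuits, and all elements outside $F$ are coloops of $M$. Finally, $F$ has rank $k-1$, so $\delta=\Pr\{B_N\ge k\}$ forces all subsets of $F$ of size less than $k$ to be independent. Hence the restriction of $M$ to $F$ is $U_{k-1,N}$.
\eprf

\subsection{Proof of Theorem~\ref{thm:contract}}

The proof rests on the following claim. Informally, for a given probability of independence, the nullity is stochastically smallest when the matroid consists of loops.

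\begin{proposition}
\label{pro:loops}
For any finite matroid $M$ and any integer $j$,
\[
\Pr_{T\sim\lambda}\{\nu(T)\le j\}~\le~\Pr\left\{L\big(I_M(\lambda)\big)\le j\right\}.
\]
\end{proposition}

Granting this, we argue as follows. For any $S$ and $T$,
\begin{equation}
\label{rank}
\nu_{M/S}(T\setminus S)+|T\cap S|~=~|T|-r(T\cup S)+r(S)~\le~\nu(T)+r(S).
\end{equation}
So the left hand side is at most $r(S)$ whenever $T$ is independent. For $T\sim\lambda$ its two terms are independent random variables, and the second is distributed as $B_{|S|}$. Condition on the second term, and apply Proposition~\ref{pro:loops} to $M/S$ with $j=r(S)-|T\cap S|$. Averaging gives the theorem.
\eprf

\subsection{Proof of Proposition~\ref{pro:loops}}

Let $\phi_j(v)=\Pr\{L(v)\le j\}$. For $j<0$ both sides of the claim vanish, so let $j\ge0$. On the closed interval $(1-\lambda)^{m+1}\le v\le(1-\lambda)^m$ we have
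\[
\phi_j(v)~=~\Pr\{B_m\le j\}-\left(1-\frac{v}{(1-\lambda)^m}\right)\Pr\{B_m=j\}.
\]
Thus $\phi_j$ is continuous and piecewise linear, with slope $\binom mj\big(\frac{\lambda}{1-\lambda}\big)^j$ on this interval. The slope is nondecreasing in $m$, and larger $m$ corresponds to smaller $v$. Hence $\phi_j$ is concave on $(0,1]$. Also, multiplying $v$ by $1-\lambda$ adds one trial to $B_m$, so
\begin{equation}
\label{shift}
\phi_j\big((1-\lambda)v\big)~=~(1-\lambda)\phi_j(v)+\lambda\phi_{j-1}(v).
\end{equation}

We use induction on $n$, for all $j$ at once, and omit the argument $\lambda$ of $I$. If $i$ is a loop, then $I_M=(1-\lambda)I_{M\setminus i}$, and by (\ref{shift}),
\[
\Pr\{\nu(T)\le j\}~\le~(1-\lambda)\phi_j(I_{M\setminus i})+\lambda\phi_{j-1}(I_{M\setminus i})~=~\phi_j(I_M).
\]
If $i$ is not a loop, then $I_M=(1-\lambda)I_{M\setminus i}+\lambda I_{M/i}$, and by concavity,
\[
\Pr\{\nu(T)\le j\}~\le~(1-\lambda)\phi_j(I_{M\setminus i})+\lambda\phi_j(I_{M/i})~\le~\phi_j(I_M).
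\]
\eprf

\section{Remaining proofs}
\label{sec:rest}

\subsection*{Proof of Theorem~\ref{thm:cyclic}}

For a nonempty cyclic set $S$, consider the event that $S\subseteq T$ and $T\setminus S$ is independent in $M/S$. On this event $\nu(T)=\nu(S)>0$. No element $i\in T\setminus S$ lies in a circuit inside $T$, since otherwise $T\setminus\{i\}$ would contain $S$ and have smaller nullity. So $S$ is the union of all circuits inside $T$. The events are therefore disjoint, and for every matroid
\begin{equation}
\label{disjoint}
\sum_{S\ne\emptyset~\mathrm{cyclic}}\lambda^{|S|}\,I_{M/S}(\lambda)~\le~\delta.
\end{equation}

It remains to show that if $\delta\le1/2$, then $v=I_{M/S}(\lambda)\ge(1-\lambda)^{s(1-\lambda)/\lambda}$, where $s=|S|$. Suppose not, and write $v$ as in (\ref{mb}). Since $1-b\ge(1-\lambda)^{b/\lambda}$, we get $m\lambda+b>s(1-\lambda)$. Hence $X=L(v)+B_s$ is a sum of independent Bernoulli variables with $\E X>s$.

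Multiply all the success probabilities by $s/\E X$, obtaining a sum $X'$ of mean $s$. By a theorem of Jogdeo and Samuels \cite{JS}, if the mean of a sum of independent Bernoulli variables is an integer, then it is also a median. So $\Pr\{X'\ge s\}\ge1/2$. In the monotone coupling $X'\le X$, the event that $X'=0$ and $X\ge s$ has positive probability. Therefore $\Pr\{X\ge s\}>1/2$. Since $r(S)\le s-1$, Theorem~\ref{thm:contract} gives $1-\delta\le\Pr\{X\le s-1\}<1/2$, a contradiction.
\eprf

\subsection*{Proof of Theorem~\ref{thm:field}}

We need two bounds on exponential moments of the nullity. The first is the matroid inequality of \cite[Proposition 1.3]{Sam2}, with a real base $x$ in place of $2$. For $x=Q$ and $M$ representable over $\F_Q$ it is (\ref{known}). The usual tensorization argument does not require a representation.

\begin{lemma}
\label{lem:moments}
Let $M$ be any finite matroid.
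\begin{enumerate}
\item If $x>1$ and $1-p+px=x^\lambda$, then $\E_{T\sim p}x^{\nu(T)}\le x^{\mu_M(\lambda)}$.
\item If $0\le y\le1$ and $0<p\le\lambda$, then $\E_{T\sim p}y^{\nu(T)}\ge(1-p+py)^{\mu_M(\lambda)/\lambda}$, where $0^0=1$.
\end{enumerate}
\end{lemma}

\prf
For the first claim, denote the left hand side by $Z(M)$ and use induction. Adding a loop multiplies both sides by $x^\lambda$. If $i$ is not a loop, then $\nu_{M\setminus i}\le\nu_{M/i}\le\nu_{M\setminus i}+1$, so $t=Z(M/i)/Z(M\setminus i)$ lies in $[1,x]$. On this interval $1-p+pt\le t^\lambda$, since the right hand side is concave and the two sides agree at the endpoints. Hence
\[
Z(M)~=~(1-p+pt)\,Z(M\setminus i)~\le~Z(M\setminus i)^{1-\lambda}Z(M/i)^\lambda~\le~x^{\mu_M(\lambda)}.
\]

For the second claim, denote the left hand side by $Y(M)$. We show by induction that $Y(M)\ge(1-p+py)^{\mu_M(p)/p}$. Adding a loop multiplies both sides by $1-p+py$. If $i$ is not a loop, then
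\[
Y(M)~=~(1-p)Y(M\setminus i)+pY(M/i)~\ge~Y(M\setminus i)^{1-p}\,Y(M/i)^p,
\]
and the induction hypothesis applies. Finally, $\nu(T)$ is the number of elements $i\in T$ spanned by $T\cap[i-1]$. So
\[
\frac{\mu_M(p)}{p}~=~\sum_{i=1}^n\Pr_{T\sim p}\{T\cap[i-1]\text{ spans }i\},
\]
which is nondecreasing in $p$. As $1-p+py\le1$, the claim follows.
\eprf

Taking expectations in (\ref{rank}), for any circuit $C$ we have
\begin{equation}
\label{mean}
\mu_{M/C}(\lambda)~\le~\mu-1+(1-\lambda)|C|.
\end{equation}

Let $Q=\infty$. By (\ref{mean}) and the second part of the lemma, with $p=\lambda$ and $y=0$, we have $\lambda^{|C|}I_{M/C}(\lambda)\ge\theta(\lambda)^{|C|}\kappa^{-\mu}$. The claim now follows from (\ref{disjoint}).

Let $Q$ be finite. For a parameter $1<x\le Q$, set
\[
p=\frac{x^\lambda-1}{x-1},\qquad y=\frac xQ,\qquad z=1-p+py.
\]
Note that $0<p\le\lambda$, by concavity of $x^\lambda$. A set $T$ contains the supports of $Q^{\nu(T)}$ kernel vectors, and each circuit is the support of $Q-1$ kernel vectors. So $T$ contains at most $Q^{\nu(T)}/(Q-1)$ circuits, and the first part of the lemma gives
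\[
\sum_C\E_{T\sim p}\left[1_{C\subseteq T}\cdot y^{\nu(T)}\right]~\le~\frac{1}{Q-1}\E_{T\sim p}x^{\nu(T)}~\le~\frac{x^\mu}{Q-1}.
\]
If $C\subseteq T$ then $\nu(T)=1+\nu_{M/C}(T\setminus C)$. By the second part of the lemma, applied to $M/C$, and by (\ref{mean}), the term corresponding to $C$ is at least $p^{|C|}\,y\,z^{(\mu-1+(1-\lambda)|C|)/\lambda}$. Rearranging,
\begin{equation}
\label{param}
\sum_C\left(p\,z^{(1-\lambda)/\lambda}\right)^{|C|}~\le~\frac{Q}{Q-1}\left(x\,z^{-1/\lambda}\right)^{\mu-1}.
\end{equation}
Since $Q/(Q-1)\le2\le\kappa$, it suffices to find $x$ for which $p\,z^{(1-\lambda)/\lambda}=\theta_Q(\lambda)$ and $x\,z^{-1/\lambda}=\kappa$.

If $(1-\lambda)Q^\lambda\le1$, take $x=Q$. Then $z=1$ and $\kappa=Q$, and both equalities hold.

Otherwise, consider $p\,x^{1-\lambda}$ as a continuous function of $x$. It tends to $\lambda$ as $x\to1$, and at $x=Q$ it equals $\frac{Q}{Q-1}(1-Q^{-\lambda})>\frac{Q}{Q-1}\lambda$. So we may choose $x$ with $p\,x^{1-\lambda}=\frac{Q}{Q-1}\lambda$. For this choice,
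\[
z~=~x^\lambda-px\left(1-\frac1Q\right)~=~(1-\lambda)x^\lambda.
\]
Hence $x\,z^{-1/\lambda}=(1-\lambda)^{-1/\lambda}=\kappa$, and $p\,z^{(1-\lambda)/\lambda}=p\,x^{1-\lambda}(1-\lambda)^{(1-\lambda)/\lambda}=\theta_Q(\lambda)$.
\eprf

\subsection*{Proof of Proposition~\ref{pro:sharp}}

For the uniform matroid $U_{k-1,n}$,
\begin{equation}
\label{uniform}
a_k\,\theta(\lambda)^k~=~\Pr\{B_n=k\}\cdot(1-\lambda)^{k/\lambda-n}.
\end{equation}
If $k=\lceil\lambda n+n^{2/3}\rceil$, this is $2^{-o(n)}$, while $\mu\le n\delta=o(1)$ by Hoeffding's inequality. This proves the first claim for $Q=\infty$. If $k=\lfloor\lambda n-c\sqrt n\rfloor$ for a sufficiently small constant $c>0$, then $\delta\le\delta_0$ for large $n$, by the central limit theorem. The first factor in (\ref{uniform}) is then of order $n^{-1/2}$, and the second is $2^{\Omega(\sqrt n)}$. This proves the second claim.

For finite $Q$ we use random linear codes, whose minimal codewords were counted in \cite{AB}. Let $d=\lceil\lambda n+n^{2/3}\rceil$ and $k=\lfloor wn\rfloor$, and let $M$ be given by a uniformly random $d\times n$ matrix over $\F_Q$. Any $s$ fixed columns are dependent with probability at most $Q^{s-d}$. Hence the expectation of $\mu$ over the matrix is at most
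\[
n\left(\Pr\left\{B_n>\lambda n+n^{2/3}/2\right\}+Q^{-n^{2/3}/2}\right)~=~o(1).
\]

Let $X\ge a_k$ be the number of kernel vectors of weight $k$, counted up to scalar multiples. By Stirling's formula,
\[
\E X~=~\binom nk(Q-1)^{k-1}Q^{-d}~=~2^{o(n)}\left(2^{h(w)}(Q-1)^wQ^{-\lambda}\right)^n.
\]
The expression in parentheses equals $\theta_Q(\lambda)^{-w}$. If $w=\lambda$, this follows from $\theta(\lambda)=2^{-h(\lambda)/\lambda}$. If $w=1-Q^{-\lambda}$, it follows from $(Q-1)\theta_Q(\lambda)=w/(1-w)$. Since $\theta_Q(\lambda)<1$, we have $\E X\to\infty$.

Non-proportional vectors lie in the kernel pairwise independently, so $\E a_k^2\le\E X^2\le2(\E X)^2$ for large $n$. A given vector of weight $k$ lies in the kernel and has a circuit as its support with probability
\[
Q^{-d}\prod_{j=0}^{k-2}\left(1-Q^{j-d}\right)~\ge~Q^{-d}/4.
\]
So $\E a_k\ge\E X/4$. By the Paley--Zygmund inequality, $a_k\ge\E X/8$ with probability at least $1/128$. By Markov's inequality, some matrix satisfies this and also has $\mu=o(1)$. Its rank lies between $\E_{T\sim\lambda}r(T)=\lambda n-\mu$ and $d$.
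\eprf

\subsection*{Proof of Corollary~\ref{cor:threshold}}

The union bound gives $\lambda_1\le\lambda_c$. Theorem~\ref{thm:cyclic} at $\lambda_c$ gives $\lambda_1\ge\theta(\lambda_c)>\lambda_c/e$. For $U_{k-1,n}$ with $k/n\to\lambda$, we have $\lambda_c\to\lambda$ and $\lambda_1=\big(2\binom nk\big)^{-1/k}\to\theta(\lambda)$. The ratio $\lambda/\theta(\lambda)$ tends to $e$ as $\lambda\to0$.
\eprf

\subsection*{Proof of Corollary~\ref{cor:errors}}

Suppose $E$ is not correctable. Then there are a vector $v$ supported inside $E$ and a nonzero $c\in D$ with $|v-c|\le|v|$. Let $S$ be the support of $c$. It is cyclic, since each of its columns is a linear combination of the others. The vectors $v$ and $v-c$ agree outside $S$. Inside $S$, the first has weight at most $|S\cap E|$, and the second has weight at least $|S\setminus E|$. Hence $|S\cap E|\ge|S|/2$.

For a fixed $S$, Markov's inequality applied to $\big(\frac{1-p}{p}\big)^{|S\cap E|}$ bounds the probability of this event by $\big(2\sqrt{p(1-p)}\big)^{|S|}\le\theta(\lambda)^{|S|}$. Sum over $S$ and apply Theorem~\ref{thm:cyclic}.
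\eprf

\subsection*{Proof of Corollary~\ref{cor:capacity}}

Choose $\lambda_n$ tending to $1-R$ from below, slowly enough that $\delta(\lambda_n)\to0$. Then $\mu(\lambda_n)\le n\delta(\lambda_n)=o(n)$. Apply Theorems~\ref{thm:cyclic} and~\ref{thm:field} at $\lambda_n$. Since $\theta$ and $\theta_Q$ are continuous and $k\le n$, replacing $\lambda_n$ by $1-R$ costs a factor of $2^{o(n)}$. In the second claim, each circuit accounts for $Q-1$ minimal codewords.
\eprf

\subsection*{Proof of Corollary~\ref{cor:tail}}

Let $j=1$, and suppose that $\delta<\Pr\{B_N\ge k\}$. Summing (\ref{each}) over $\binom Nk$ circuits of size $k$ and using (\ref{total}) gives $\delta\ge\Pr\{B_N\ge k\}$, a contradiction.

For general $j$, apply this to the elongation of $M$, the matroid with rank function $\min\{|S|,\,r(S)+j-1\}$. Its dependent sets are those with $\nu(S)\ge j$, and its circuits are the cyclic sets of $M$ of nullity $j$.
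\eprf

\subsection*{Proof of Corollary~\ref{cor:flats}}

Deleting $T$ lowers the rank if and only if $T$ is dependent in the dual matroid. The cyclic sets of the dual are the complements of the flats. Apply Theorem~\ref{thm:cyclic} to the dual.
\eprf

\subsection{Comparison with the bound on the number of codewords}
\label{sec:compare}

Assume that $(1-\lambda)Q^\lambda>1$, so that $\kappa=(1-\lambda)^{-1/\lambda}<Q$. Since $(1-\lambda)^{-1/\lambda}\to e$ as $\lambda\to0$, this holds for small $\lambda$ whenever $Q\ge3$.

Let $g(x)=(x^\lambda-1)/x$. The parameter in (\ref{known}) is $\frac{Q}{Q-1}g(Q)$, whereas $\theta_Q(\lambda)=\frac{Q}{Q-1}g(\kappa)$. The derivative $g'(x)=\big(1-(1-\lambda)x^\lambda\big)/x^2$ is negative for $x>\kappa$. Hence, for circuits, Theorem~\ref{thm:field} improves both the base of the exponent in $k$ and the base of the exponent in $\mu$.

For example, let $\lambda=1/2$ and $Q>4$. Then (\ref{known}) gives $(Q-1)\,a_k\le\big(\sqrt Q+1\big)^k\,Q^{\mu}$, and Theorem~\ref{thm:field} gives $a_k\le(4-4/Q)^k\,4^{\mu}$.

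\begin{thebibliography}{99}

\bibitem{AHO} O. S. Abawonse, J. H\k{a}z{\l}a, and R. O'Donnell, ``Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes,'' in \emph{Proc. STOC}, 2026, pp. 342--353.

\bibitem{AB} A. Ashikhmin and A. Barg, ``Minimal vectors in linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\bibitem{Bingo} M. Baker, H. Dobbelaere, B. Fullmer, and P. Gajdo\v{s}, ``Matroid bingo,'' arXiv:2509.02832, 2025.

\bibitem{EST} P. Easo, F. Severo, and V. Tassion, ``Counting minimal cutsets and $p_c<1$,'' \emph{Forum Math. Pi}, 2025.

\bibitem{Grimmett} G. Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.

\bibitem{HKMU} H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

\bibitem{HSS} J. H\k{a}z{\l}a, A. Samorodnitsky, and O. Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.

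\bibitem{JS} K. Jogdeo and S. M. Samuels, ``Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation,'' \emph{Ann. Math. Statist.}, vol. 39, 1968.

\bibitem{KK} J. Kahn and G. Kalai, ``Thresholds and expectation thresholds,'' \emph{Combin. Probab. Comput.}, vol. 16, 2007.

\bibitem{KS} D. R. Karger and C. Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, vol. 43, 1996.

\bibitem{KH} D. Kougang-Yombi and J. H\k{a}z{\l}a, ``Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance,'' arXiv:2604.02994, 2026.

\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{Lubell} D. Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol. 1, 1966.

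\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{PP} J. Park and H. T. Pham, ``A proof of the Kahn--Kalai conjecture,'' \emph{J. Amer. Math. Soc.}, vol. 37, 2024.

\bibitem{Quanrud} K. Quanrud, ``Quotient sparsification for submodular functions,'' in \emph{Proc. SODA}, 2024.

\bibitem{Sam1} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1809.09696.

\bibitem{Sam2} A. Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' arXiv:2010.02721, 2020.

\end{thebibliography}

\end{document}
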